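\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\capa}{cap}

\title{The Price of Memorization in Mean-Field Transformers:\\
Sharp Growth Laws for the Size of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
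We determine how large the weights of a mean-field transformer must be in order
to fit $n$ prompts with arbitrary scalar labels. In the model, due to Liu and
Herty, a continuum of layers $t\in[0,T]$ shares one distribution $\rho$ of softmax
heads $\theta=(Q,K,V)$, and the prediction is read from the mean of the final
tokens. For non-degenerate prompts in general position in dimension $d\ge5$, the
least $L^q(\rho)$ norm of $\theta$ that permits an exact fit obeys three different
laws. First, for $3\le q<\infty$ it equals
\[
\frac{\log\log n-\log\log\log n}{2T}+O(1).
\]
Second, for $q=\infty$ and random prompts it is of order $\log n/(dT)$. Third, for
$q<3$ it stays bounded, and the entropy of $\rho$ can be kept bounded as well.

In particular, the doubly exponential constant that Gr\"onwall's inequality gives
for the forward pass is the true capacity of the model under a moment bound, while
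a compact parameter domain removes exactly one exponential. The lower bounds hold
for all bounded prompts, of any length. The upper bounds rest on an exact
simulation of ordinary differential equations by infinitely many heads.
\end{abstract}

\section{Introduction}

In the mean-field transformer of Liu and Herty \cite{LH}, a prompt is a probability
measure $\mu$ on $\R^d$ and the network is a probability measure $\rho$ on attention
heads $\theta=(Q,K,V)$. The same $\rho$ acts at every depth $t\in[0,T]$. Their
theory measures the size of $\rho$ in two ways. The forward pass is controlled by
the radius $D_\Theta$ of its support, with constants that are at least doubly
exponential in that radius. Training is regularized by its second moment and its
entropy.

We ask what these notions of size allow: \emph{how large must $\rho$ be to fit $n$
prompts with arbitrary labels?} Write $\|\rho\|_q=(\int|\theta|^qd\rho)^{1/q}$, so
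that $q=2$ corresponds to weight decay and $q=\infty$ to the radius $D_\Theta$. Let
$M_q$ be the least bound on $\|\rho\|_q$ under which every choice of labels in
$[-1,1]$ can be fitted exactly.

The answer is the following theorem; see Section~\ref{sec:main} for the complete
version. Its hypotheses say that the prompts are bounded and non-degenerate, and
that they are separated at scale $n^{-a}$. For independent random prompts with a
bounded density, any $a>2/(d-4)$ is allowed with high probability.

\begin{theorem}\label{thm:intro}
Under Assumptions~\ref{ass:ball}--\ref{ass:sep} of Section~\ref{sec:assumptions},
as $n\to\infty$,
\begin{align}
M_q&=O(1) &&\text{for }1\le q<3,\label{eq:law1}\\
M_q&=\frac{\log\log n-\log\log\log n}{2T}+O(1) &&\text{for }3\le q<\infty,
\label{eq:law2}
\end{align}
and
\begin{equation}\label{eq:law3}
\frac1{8d+2}-o(1)\le\frac{T M_\infty}{\log n}\le a+o(1).
\end{equation}
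The error terms are uniform over the prompts and do not depend on their lengths.
\end{theorem}

Law \eqref{eq:law2} says that a budget $M$ suffices for $n$ prompts when $\log n$ is
of order $Me^{2TM}$. This quantity arises as follows. Almost the whole budget is
spent on one head, which stretches a single coordinate of the tokens to size
$R\approx e^{TM}$. A head that uses this coordinate both as key and as value has its
Lipschitz constant multiplied by $R^2$. The budget leaves room for a fraction $1/M$
of such heads with $Q,K,V$ of size $M$. They produce a Lipschitz constant $M^2R^2$
during a final stretch of depth of length $1/M$. The network can thus amplify a
signal by $\exp(cMR^2)$. Once this exceeds a power of $n$, the labels can be written
at an amplitude so small that their cost is negligible.

The proof has four parts.
\begin{enumerate}
\item A \emph{stability estimate} with the exponent $Me^{2TM}$, and a count of the
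available velocity fields that does not depend on the number of heads or tokens.
These give the lower bounds (Sections~\ref{sec:assumptions}--\ref{sec:lower}).
\item An \emph{exact simulation} of smooth vector fields by softmax heads, up to a
scalar speed factor (Section~\ref{sec:simulation}).
\item An \emph{autonomous flow} that stores the labels and whose outcome does not
depend on that factor (Section~\ref{sec:flow}).
\item \emph{Three realizations} of this flow by a distribution of heads, one for
each law (Section~\ref{sec:upper}).
\end{enumerate}

\subsection{Related work}
The description of self-attention by a transport equation goes back to Sander et
al.\ \cite{SABP}. Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR} studied
the exponential growth of unnormalized tokens, which we use as a resource. Barboni,
de Hoop, Furuya and Peyr\'e \cite{BDFP} treat infinitely many heads with
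depth-dependent weights and $K=I$. We borrow their formulation of the forward pass
as an equation for the flow map, in which the Lipschitz constant is quadratic in the
size of the tokens.

The closest earlier results concern interpolation. Geshkovski, Rigollet and
Ruiz-Balet \cite{GRR} steer $n$ measures on the sphere to within $\eps$ of point
masses, with weights of size $O(dn/T+\log(1/\eps))$. Alcalde, Fantuzzi and Zuazua
\cite{AFZ} prove exact sequence interpolation with an explicit number of blocks, and
leave the size of the weights open. Marcotte and Bruna \cite{MB} interpolate by
switching between two frozen random attention blocks, without a bound on the total
depth. These works use few heads and depth-dependent controls, and they prescribe
whole output tokens, so their statements are not special cases of ours. We know of
no published matching upper and lower bounds on the weights that a continuous-depth
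transformer needs for interpolation.

Norm-based upper bounds on capacity are known for transformers of fixed depth
\cite{EGKZ} and for parameterized neural ODEs \cite{Ma}. For mean-field networks
with one hidden layer, relative entropy controls the generalization error
\cite{NWS,ACS}. Corollary~\ref{cor:free} shows that the deep attention model behaves
differently.

Three ideas in the proofs come from elsewhere. Squeezing, making a small move and
expanding again is a device from the geometry of diffeomorphism groups with weak
metrics; see Jerrard and Maor \cite{JM} and Bauer and Maor \cite{BM}.
Lemma~\ref{lem:slice} is a Fourier-slice argument of the kind used in ridgelet
analysis \cite{Ca,SM}. Lemma~\ref{lem:cover} follows the classical method of
Kolmogorov and Tikhomirov \cite{KT} for the entropy of analytic functions.

\section{The Model: Dynamics, Readout and Size of the Weights}\label{sec:model}

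Vectors and matrices carry the Euclidean norm $|\cdot|$, so that
$|\theta|^2=|Q|^2+|K|^2+|V|^2$. Subscripts on a token $x$ denote coordinates, and
$\Ball_R$ is the closed centered ball of radius $R$. The variance $\Var\nu$ of a
measure is the trace of its covariance matrix.

\subsection{Forward dynamics}
For a compactly supported probability measure $\nu$, in any dimension, put
\[
G_\nu(\xi):=\frac{\int y\,e^{\xi\cdot y}\,d\nu(y)}{\int e^{\xi\cdot y}\,d\nu(y)}.
\]
This is the mean of the tilted measure proportional to $e^{\xi\cdot y}d\nu(y)$, and
its derivative in $\xi$ is the covariance matrix of that measure. For
$Q,K,V\in\R^{d\times d}$, the attention-only velocity field of \cite{LH} is
\begin{equation}\label{eq:field}
v_\rho(x,\nu):=\int V\,G_\nu(Bx)\,d\rho(\theta),\qquad B:=K^\top Q/\sqrt d .
\end{equation}
A prompt $\mu$ evolves by $\partial_t\mu_t+\nabla\cdot(\mu_t\,v_\rho(\cdot,\mu_t))=0$.
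We use the Lagrangian form
\begin{equation}\label{eq:flow}
\partial_t\Phi_t(x)=v_\rho(\Phi_t(x),\mu_t),\qquad \mu_t=(\Phi_t)_\#\mu,\qquad
\Phi_0(x)=x .
\end{equation}
Finitely many tokens or heads correspond to empirical measures $\mu$ or $\rho$. We
call $\rho$ \emph{admissible} if
\[
r(\rho):=\int|V|\,d\rho<\infty\qquad\text{and}\qquad
I(\rho):=\int|V||Q||K|\,d\rho<\infty .
\]
This holds whenever $\|\rho\|_3<\infty$, and it makes \eqref{eq:flow} well posed
(Lemma~\ref{lem:stab}).

\subsection{Readout and the price of memorization}
The prediction is one coordinate of the mean of the final tokens,
\[
f_\rho(\mu):=\int x_4\,d\mu_T(x).
\]
The model is equivariant under orthogonal maps, so the index is only a convention.
Given prompts $\mu^1,\dots,\mu^n$, we define
\[
M_q(y):=\inf\big\{\|\rho\|_q:\ \rho\text{ admissible},\ f_\rho(\mu^j)=y_j
\text{ for all }j\big\},\qquad M_q:=\sup_{y\in[-1,1]^n}M_q(y).
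\]

\section{Assumptions and A Priori Estimates}\label{sec:assumptions}

Fix $\kappa\in(0,\frac12]$ and $a>0$, and set $\delta:=n^{-a}$. We always take $n$
large, and in particular $\delta\le\frac13$. Constants $c,C>0$ depend only on
$d,T,q,\kappa,a$ unless stated otherwise.

\begin{assumption}[Bounded prompts]\label{ass:ball}
Each $\mu^j$ belongs to $\Prob(\Ball_1)$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{ass:spread}
We have $d\ge5$ and $x_2\ge\kappa$ on $\Supp\mu^j$. Each $\mu^j$ gives mass at least
$\kappa$ to both $\{x_1\ge\kappa\}$ and $\{x_1\le-\kappa\}$.
\end{assumption}

\begin{assumption}[Separation]\label{ass:sep}
Call $\omega(x):=(x_5,\dots,x_d)/x_2$ the address of the token $x$. There are
compact sets $P_j\subset\Supp\mu^j$ with $\mu^j(P_j)\ge\kappa$ such that
$|\omega(x)-\omega(x')|\ge\delta$ whenever $x\in P_j$, $x'\in\Supp\mu^i$ and $i\ne j$.
\end{assumption}

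\begin{remark}[On the assumptions]
Some non-degeneracy is necessary: the model is linear on Dirac prompts, and a prompt
and its reflection through the origin have opposite outputs.
Assumption~\ref{ass:sep} is a general position condition. Suppose that the prompts
are independent copies of a random $N$-token configuration with a bounded density
that satisfies Assumptions~\ref{ass:ball}--\ref{ass:spread}. Then each address has a
bounded density on $\R^{d-4}$. By a union bound, Assumption~\ref{ass:sep} holds with
$P_j=\Supp\mu^j$ with probability $1-O(n^{2-a(d-4)})$.
\end{remark}

For fields $v(x,\nu)$ we write
$[v]_R:=\sup\{|v(x,\nu)|:x\in\Ball_R,\ \nu\in\Prob(\Ball_R)\}$.

\begin{lemma}[Well-posedness and stability]\label{lem:stab}
Let $\mu\in\Prob(\Ball_1)$.
\begin{enumerate}[label=(\roman*)]
\item For admissible $\rho$, equation \eqref{eq:flow} has a unique solution with
values in $C(\Ball_1;\R^d)$, and $\|\Phi_t\|_\infty\le e^{r(\rho)t}$.
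\item There is $C_0=C_0(T)\ge1$ such that, if $M\ge1$, $R=e^{TM}$ and
$\|\rho\|_3,\|\rho'\|_3\le M$, then
\[
|f_\rho(\mu)-f_{\rho'}(\mu)|\le\exp(C_0MR^2)\,[v_\rho-v_{\rho'}]_R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r(\rho)$ and $I=I(\rho)$.

(i) Regard \eqref{eq:flow} as an equation $\dot\Phi=\mathcal V_\rho(\Phi)$ in
$C(\Ball_1;\R^d)$. Since $G$ is an average of tokens,
$\|\mathcal V_\rho(\Phi)\|_\infty\le r\|\Phi\|_\infty$. The derivative of
$\Phi\mapsto G_{\Phi_\#\mu}(B\Phi(x))$ in a direction $\Psi$ is
\[
\mathbb E\,\Psi(y)+\Cov\big(\Phi(y),\ \Psi(y)\cdot B\Phi(x)+\Phi(y)\cdot B\Psi(x)\big),
\]
where $y$ has the law proportional to $e^{\Phi(y)\cdot B\Phi(x)}d\mu(y)$. If
$\|\Phi\|_\infty\le R_0$, its norm is at most $(1+2|B|R_0^2)\|\Psi\|_\infty$. Hence
$\mathcal V_\rho$ is $(r+2IR_0^2)$-Lipschitz on the ball of radius $R_0$. Picard's
theorem and Gr\"onwall's inequality give (i).

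(ii) By symmetry, assume $r(\rho')\le r$. Both flows are then bounded by
$e^{rt}\le R$ at depth $t$, and Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|\Phi_T-\Phi_T'\|_\infty\le
T\exp\Big(rT+2I\int_0^Te^{2rt}dt\Big)[v_\rho-v_{\rho'}]_R .
\end{equation}
The quantities $r$ and $I$ cannot both be maximal. Convexity of $s\mapsto s^{3/2}$
gives
\[
|\theta|^3\ge|V|^3+\tfrac32|V|(|Q|^2+|K|^2)\ge|V|^3+3|V||Q||K|.
\]
By Jensen's inequality $M^3\ge r^3+3I$, so $I\le M^2(M-r)$. For $t\le T/2$ we have
$(M-r)e^{2rt}\le Me^{TM}$. For $t\ge T/2$ we have
$(M-r)e^{2rt}\le(M-r)e^{-(M-r)T}e^{2Mt}\le e^{2Mt}/T$. The exponent in
\eqref{eq:gronwall} is therefore at most
\[
TM+TM^3e^{TM}+Me^{2TM}/T\le C(T)\,MR^2. \qedhere
\]
\end{proof}

\section{Lower Bounds by Counting Velocity Fields}\label{sec:lower}

This section uses only Assumption~\ref{ass:ball}.

\begin{lemma}[Number of velocity fields]\label{lem:cover}
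Let $M,R,b\ge1$, $0<\eps\le\frac13$ and $\ell:=\log(bMR/\eps)$. Consider the fields
\eqref{eq:field} generated by nonnegative measures $\rho$ with $\int|V|d\rho\le M$ and
$|B|\le b$ almost everywhere. They can be divided into at most
\[
\exp\big(C(bR^2\ell)^{2d}\,\ell\big),\qquad C=C(d),
\]
classes, such that $[v-v']_R\le\eps$ for any two fields in the same class.
\end{lemma}

\begin{proof}
Let $\nu\in\Prob(\Ball_R)$, and let $\xi\in\mathbb C^d$ satisfy
$|\operatorname{Im}\xi|\le1/R$. The phases of $e^{\xi\cdot y}$ lie in $[-1,1]$, so
$\operatorname{Re}\int e^{\xi\cdot y}d\nu\ge\frac12\int|e^{\xi\cdot y}|d\nu$. Thus
$G_\nu$ is holomorphic on this strip and bounded there by $2R$.

Put $\varrho:=1/(\sqrt d\,bR^2)$. The ellipse with foci $\pm1$ whose semi-axes sum to
$1+\varrho$ lies within distance $\varrho$ of the real axis. If a function is
holomorphic and bounded by $A$ in this ellipse, its $k$th Chebyshev coefficient is at
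most $2A(1+\varrho)^{-k}$ in modulus \cite[Theorem~8.1]{Tr}. Applying this in each
variable, we get
\[
G_\nu(bR\,\xi)=\sum_{\alpha\in\mathbb N_0^d}g_\alpha(\nu)\,\mathsf T_\alpha(\xi)
\quad\text{on }[-1,1]^d,\qquad
|g_\alpha(\nu)|\le2^{d+1}R\,(1+\varrho)^{-(\alpha_1+\dots+\alpha_d)},
\]
where $\mathsf T_\alpha$ is a product of Chebyshev polynomials. The terms with
$\max_i\alpha_i\ge s$ sum to at most $CR\varrho^{-d}(1+\varrho)^{-s}$. This is at most
$\eps/(4M)$ for some integer $s\le CbR^2\ell$. Hence, up to an error of at most
$\eps/4$ on $\Ball_R\times\Prob(\Ball_R)$,
\[
v_\rho(x,\nu)\approx\sum_{\max_i\alpha_i<s}p_\alpha(x)\,g_\alpha(\nu),\qquad
p_\alpha(x):=\int\mathsf T_\alpha\Big(\frac{Bx}{bR}\Big)V\,d\rho(\theta).
\]
Each $p_\alpha$ is a matrix-valued polynomial of degree at most $ds$, bounded by $M$
on $\Ball_R$. The family $(p_\alpha)$ therefore lies in the ball of radius $M$ of a
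space of dimension at most $Cs^{2d}$, normed by
$\max_\alpha\sup_{\Ball_R}|p_\alpha|$. By the volume bound, this ball is covered by
$(1+4M/\eps')^{Cs^{2d}}$ sets of diameter at most $\eps':=\eps/(2^{d+2}Rs^d)$. Two
families in the same set give fields within $\eps/2+2\cdot\eps/4=\eps$. Finally,
$\log(1+4M/\eps')\le C\ell$.
\end{proof}

Let $\mathcal Y_q(M)$ be the set of $y\in\{\pm1\}^n$ for which some admissible $\rho$
with $\|\rho\|_q\le M$ satisfies $y_jf_\rho(\mu^j)\ge1$ for all $j$.

\begin{proposition}[Number of realizable labelings]\label{prop:count}
Under Assumption~\ref{ass:ball}, there is $C=C(d,T)$ such that for all $M\ge1$,
\[
\log|\mathcal Y_3(M)|\le\exp\big(CMe^{2TM}\big),\qquad
\log|\mathcal Y_\infty(M)|\le CM^{6d+1}e^{(8d+2)TM}.
\]
\end{proposition}

\begin{proof}
Set $R=e^{TM}$ and $\eps=\frac13\exp(-C_0MR^2)$. Suppose that
$\|\rho\|_3,\|\rho'\|_3\le M$ and $[v_\rho-v_{\rho'}]_R\le3\eps$. By
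Lemma~\ref{lem:stab} the two predictions differ by at most $1$, so $\rho$ and $\rho'$
cannot realize different labelings.

If $\|\rho\|_\infty\le M$, Lemma~\ref{lem:cover} applies with $b=M^2$ and
$\ell\le CMR^2$. The logarithm of the number of classes is at most
$C(M^3R^4)^{2d}MR^2$, which is the second bound.

If only $\|\rho\|_3\le M$, discard the heads with $|B|>b:=M^3R/\eps$. This changes the
field by at most $R\,I(\rho)/b\le\eps$ in $[\,\cdot\,]_R$. Apply Lemma~\ref{lem:cover}
to the truncated fields. Each of $b$, $R$ and $\ell$ is at most $\exp(CMR^2)$, which
gives the first bound.
\end{proof}

\section{Exact Simulation of Vector Fields by Attention Heads}\label{sec:simulation}

A single head mixes the query and the prompt inside one nonlinearity. We show that a
superposition of heads can separate them exactly. Call a Schwartz function
$\phi:\R^{d_1}\to\R^{d_1}$ a \emph{profile} if its Fourier transform $\hat\phi$ has
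compact support in $\R^{d_1}\setminus\{0\}$.

\begin{lemma}[Separation of variables]\label{lem:slice}
Let $\phi$ be a profile and let $U\subset\R^{d_2}$ be compact. There is a linear map
$\chi\mapsto c_\chi$, from smooth real functions supported in $U$ to Schwartz functions
$\R^{d_1\times(1+d_2)}\to\R^{d_1}$, such that
\begin{equation}\label{eq:slice}
\int c_\chi(b)\cdot G\Big(b\binom1u\Big)\,db=\chi(u)\int\phi(\xi)\cdot G(\xi)\,d\xi
\end{equation}
for all $u\in\R^{d_2}$ and all bounded Borel maps $G:\R^{d_1}\to\R^{d_1}$. For every
integer $m\ge0$,
\begin{equation}\label{eq:decay}
|c_\chi(b)|\le C(\phi,U,m)\,\|\chi\|_{C^m}(1+|b|)^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi$ be the variable dual to $b$, with columns $\Xi_0,\dots,\Xi_{d_2}$. Choose an
even real function $\vartheta\in C_c^\infty$ that equals $1$ at all matrices
$\tau(1,u^\top)$ with $\tau\in\Supp\hat\phi$ and $u\in U$. Define
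\[
\hat c_\chi(\Xi):=\vartheta(\Xi)\,\hat\phi(\Xi_0)\,
\chi\Big(\frac{\Xi_0\cdot\Xi_1}{|\Xi_0|^2},\dots,
\frac{\Xi_0\cdot\Xi_{d_2}}{|\Xi_0|^2}\Big).
\]
This function is smooth, because $\hat\phi$ vanishes near the origin. It has a fixed
compact support and $C^m$ norm at most $C\|\chi\|_{C^m}$, which gives
\eqref{eq:decay}. It satisfies $\hat c_\chi(-\Xi)=\overline{\hat c_\chi(\Xi)}$, so
$c_\chi$ is real.

The image of the measure $c_\chi(b)\,db$ under $b\mapsto b\binom1u$ has Fourier
transform $\tau\mapsto\hat c_\chi(\tau(1,u^\top))=\chi(u)\hat\phi(\tau)$. This image is
therefore $\chi(u)\phi(\xi)\,d\xi$, which is \eqref{eq:slice}.
\end{proof}

We shall apply \eqref{eq:slice} with $G(\xi)=G_\nu(x_2\xi)$. The prompt then enters
only through the scalar \emph{speed factor}
\[
w(x_2,\nu):=\int\phi(\xi)\cdot G_\nu(x_2\xi)\,d\xi .
\]

\begin{lemma}[Lower bound for the speed factor]\label{lem:speed}
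For $d_1\ge1$ and $R_0\ge1$ there is $c_1=c_1(d_1,R_0,\kappa)>0$ with the following
property. For every $\eps>0$ there is a profile such that
\[
w(x_2,\nu)\ge c_1\Var\nu-\eps\varrho
\qquad\text{for all }x_2\in[\kappa,1],\ \varrho\le R_0,\ \nu\in\Prob(\Ball_\varrho).
\]
\end{lemma}

\begin{proof}
Let $\phi_0(\xi):=\xi\,\mathbf 1_{|\xi|\le1}$. For $|\xi|\le1$ the tilted measure has
density at least $e^{-2R_0}$ with respect to $\nu$. Hence
$\nabla G_\nu(\xi)\ge e^{-2R_0}\Cov\nu$ as quadratic forms. Since $\int\phi_0=0$,
\[
\int\phi_0\cdot G_\nu(x_2\xi)\,d\xi
=\int_{|\xi|\le1}\xi\cdot\big(G_\nu(x_2\xi)-G_\nu(0)\big)\,d\xi\ge c_1\Var\nu .
\]
As $|G_\nu|\le\varrho$, it remains to find a profile with
$\|\phi-\phi_0\|_{L^1}\le\eps$.

Let $\hat\varphi\in C_c^\infty$ be real, even and equal to $1$ near $0$, and put
$\varphi_t:=t^{-d_1}\varphi(\cdot/t)$. Then $\phi_0*(\varphi_{1/t}-\varphi_t)$ is a
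profile. As $t\to\infty$, we have $\phi_0*\varphi_{1/t}\to\phi_0$ in $L^1$. Using
$\int\phi_0=0$ again,
$\|\phi_0*\varphi_t\|_{L^1}\le\int|\phi_0(\xi)|\,
\|\varphi(\cdot-\xi/t)-\varphi\|_{L^1}\,d\xi\to0$.
\end{proof}

\section{An Autonomous Flow That Stores the Labels}\label{sec:flow}

To a token $x$ with $x_2>0$ we associate
\[
u(x):=(x_3,\dots,x_d)/x_2=:(\sigma,z,\omega)\in\R\times\R\times\R^{d-4}.
\]
The variable $\sigma$ serves as a clock, $z$ carries the output, and $\omega$ is the
address. We write $e_3,e_4$ for the directions of $\sigma,z$ as well as those of
$x_3,x_4$. For $k\ge0$, let $D_k$ multiply $z$ (or $x_4$) by $2^k$ and fix the other
coordinates. Let $D_{-1}$ be the identity. Put $Z:=3/\kappa^2$ and $s_0:=2Z+3$. For
every token of every prompt, all coordinates of $u(x)$ lie in $[-Z,Z]$.

\begin{proposition}[Squeeze, shift and expand]\label{prop:flow}
Let Assumptions~\ref{ass:ball}--\ref{ass:sep} hold, and let $m\ge1$ and $J\ge0$ be
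integers. Let $\Gamma_{-1}=1$, and let $\Gamma_0,\dots,\Gamma_J>0$ satisfy
\begin{equation}\label{eq:gamma}
\sum_{k=0}^{J-1}\frac1{2^k\Gamma_k}\le\frac12,\qquad
2^J\Gamma_J\ge2m\log\frac1\delta .
\end{equation}
Then there are smooth vector fields
\begin{equation}\label{eq:Y}
Y(u)=\sum_{k=-1}^J\Gamma_k\,Y_k(D_ku),
\end{equation}
depending affinely on a parameter $\eta\in[-1,1]^n$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each $Y_k$ has values in the span of $e_3,e_4$ and support in
$[-4Z,4Z]^{d-2}$. Moreover $\|Y_k\|_{C^m}\le C(d,\kappa,m)$, and
$\|Y_k\|_{C^{m'}}\le C(d,\kappa,m')\,\delta^{-m'}$ for every $m'$.
\item For $x\in\Supp\mu^j$, the $z$-coordinate of the orbit of $Y$ from $u(x)$ has a
constant value $z_\infty(x)$ at all times $s\ge s_0$.
\item The integral $\int x_2\,z_\infty(x)\,d\mu^j(x)$ is a continuous function $F_j$
of $\eta_j$ alone, with $F_j(1)\ge2$ and $F_j(-1)\le-2$.
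\end{enumerate}
\end{proposition}

\begin{proof}
Let $\zeta:\R\to[0,1]$ be smooth, even, equal to $1$ on $[-2Z,2Z]$ and supported in
$(-4Z,4Z)$.

\textbf{Step 1: The squeeze.} Put $g_0(z):=z\,\zeta(2z)$ and
$g(z):=\sum_{k=0}^J\Gamma_kg_0(2^kz)$. Let $S$ be the time-one map of $\dot z=-g(z)$.
It is an odd increasing diffeomorphism of $\R$.

On $[0,2^{-k}Z]$ we have $g(z)\ge2^k\Gamma_kz$. The orbit from $Z$ therefore crosses
$[2^{-k-1}Z,2^{-k}Z]$ in time at most $1/(2^k\Gamma_k)$. By \eqref{eq:gamma} it lies
in $[0,2^{-J}Z]$ at time $\frac12$. After that it decays at rate at least
$2^J\Gamma_J$. Thus
\[
h:=S(Z)\le Z\exp(-2^{J-1}\Gamma_J)\le Z\delta^m .
\]

\textbf{Step 2: The field.} Let $\chi_j$ be the indicator of the
$\delta/4$-neighborhood of $\omega(P_j)$, mollified at radius $\delta/8$. Then
$0\le\chi_j\le1$, $\chi_j=1$ on $\omega(P_j)$, and
$\|\chi_j\|_{C^{m'}}\le C(d,m')\delta^{-m'}$. By Assumption~\ref{ass:sep}, the
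$\chi_j$ have disjoint supports, and $\chi_j$ vanishes at all addresses of the other
prompts. Choose $0\le\psi\in C_c^\infty(0,1)$ with integral $1$, put
$\bar\zeta(u):=\prod_i\zeta(u_i)$, and define
\begin{align*}
Y_{-1}(u)&:=\bar\zeta(u)\Big[e_3+2h\,\psi(\sigma-Z-1)
\sum_j\eta_j\chi_j(\omega)\,e_4\Big],\\
Y_k(u)&:=\bar\zeta(u)\big[\psi(\sigma-Z-2)-\psi(\sigma-Z)\big]g_0(z)\,e_4
\qquad(k\ge0).
\end{align*}
Property (i) follows from $h\le Z\delta^m$.

\textbf{Step 3: The orbits.} Let $x\in\Supp\mu^j$. Along its orbit $\omega$ is
constant, and $\dot\sigma=1$ as long as $|\sigma|,|z|\le2Z$. While $\sigma$ crosses
$[Z,Z+1]$, the value $z$ is replaced by $S(z)\in[-h,h]$. On $[Z+1,Z+2]$ it is shifted
by $2h\eta_j\chi_j(\omega)$, and it stays in $[-3h,3h]\subset[-Z,Z]$. On $[Z+2,Z+3]$
the map $S^{-1}$ is applied. During this stage $z$ stays in $[-2Z,2Z]$, because $g$
vanishes outside that interval. The clock reaches $Z+3\le2Z$ by time $s_0$ and never
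decreases. Hence (ii) holds with
\[
z_\infty(x)=S^{-1}\big(S(x_4/x_2)+2h\,\eta_j\chi_j(\omega(x))\big).
\]
This is continuous in $(x,\eta_j)$.

Let $\eta_j=1$. On $P_j$ the argument of $S^{-1}$ is at least $h$, so
$x_2z_\infty\ge\kappa Z$. Elsewhere $x_2z_\infty\ge x_4\ge-1$. Therefore
$F_j(1)\ge\kappa^2Z-1=2$. The case $\eta_j=-1$ is symmetric.
\end{proof}

The outcome does not depend on the speed at which an orbit is traversed. Suppose that,
under some $\rho$, every token of $\mu^j$ keeps $x_2$ constant and satisfies
\begin{equation}\label{eq:timechange}
\dot u=\frac{\gamma\,w_t}{x_2}\,Y(u),\qquad \gamma\int_0^Tw_t\,dt\ge s_0 .
\end{equation}
Here $\gamma>0$ is a constant, and the continuous function $w_t$ may depend on the
token and may change sign. Then $u(T)$ is the point of the orbit of $Y$ at time
$\gamma x_2^{-1}\int_0^Tw_t\,dt$. Since $x_2\le1$, this time is at least $s_0$, and so
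\begin{equation}\label{eq:output}
f_\rho(\mu^j)=F_j(\eta_j).
\end{equation}
By the intermediate value theorem, every $y\in[-1,1]^n$ is then attained for a
suitable $\eta$.

\section{Construction of the Parameter Distributions}\label{sec:upper}

Assumptions~\ref{ass:ball}--\ref{ass:sep} hold throughout this section, and
$y\in[-1,1]^n$ is arbitrary. We write $\pi$ for the probability density proportional
to $(1+|\cdot|)^{-m}$, on a space that is specified in each case.

\subsection{Moments below three}

\begin{theorem}[Bounded moment and bounded density]\label{thm:sub}
Let $1\le q<3$. There is an admissible $\rho$ with $f_\rho(\mu^j)=y_j$ for all $j$,
with $\|\rho\|_q\le C$, and with a Lebesgue density bounded by $C$.
\end{theorem}

\begin{proof}
Fix $\alpha\in(\frac{q-1}2,1)$ and $m=d^2+4$. Take
$\Gamma_k=2^{1-\alpha k}/(1-2^{\alpha-1})$ for $k\ge0$. Then \eqref{eq:gamma} holds
for $J$ large enough. Let $Y$ be given by Proposition~\ref{prop:flow}. Take the
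profile of Lemma~\ref{lem:speed} with $d_1=d$, $R_0=1+8Z$ and
$\eps=c_1\kappa^4/(2R_0)$.

\textbf{Step 1: The heads.} Apply Lemma~\ref{lem:slice}, with $d_2=d-1$, to the
components of $\zeta(x_1/x_2)Y_k(u)$, viewed as functions of $(x_1/x_2,u)$. After
exchanging the first two columns of the integration variable, we obtain matrix-valued
functions $W_k$ on $\R^{d\times d}$. They vanish outside rows $3$ and $4$, satisfy
$|W_k|\le C\pi$, and obey
\[
\int W_k(b)\,G_\nu(bx)\,db=w(x_2,\nu)\,\zeta(x_1/x_2)\,Y_k(u(x))\qquad(x_2>0).
\]
Draw independently an index $k\in\{-1,\dots,J\}$ with probability $p_k$ proportional
to $2^{-(\alpha+1/2)k}$, a matrix $b$ with density $\pi$, a matrix $K_0$ uniform in the
ball of radius $\frac12$ about the identity, and a matrix $V_0$ uniform in the unit
ball. Set $\gamma:=2s_0/(c_1\kappa^4T)$, and let $\rho$ be the law of
\[
K=2^{k/2}K_0,\qquad Q=2^{-k/2}\sqrt d\,K_0^{-\top}b\,D_k,\qquad
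V=\frac{\gamma\,\Gamma_kW_k(b)}{p_k\,\pi(b)}+V_0 .
\]

\textbf{Step 2: Their size.} We have $|\theta|\le C2^{k/2}(1+|b|)$. Since $J$ is
finite and $\pi$ has a third moment, $\rho$ is admissible. Moreover
\[
\int|\theta|^q\,d\rho\le C\sum_{k\ge-1}2^{(q/2-\alpha-1/2)k}\le C .
\]
For fixed $k$, the map $(K_0,b,V_0)\mapsto(K,Q,V)$ is injective and block triangular.
Its Jacobian is $d^{d^2/2}|\det K_0|^{-d}(\det D_k)^d\ge c$. Each conditional law, and
hence $\rho$, therefore has a density bounded by $C$.

\textbf{Step 3: The dynamics.} Here $B=bD_k$, and $V_0$ is centered. Thus
\[
v_\rho(x,\nu)=\gamma\,w(x_2,\nu)\,\zeta(x_1/x_2)\,Y(u(x))\qquad(x_2>0).
\]
Only $x_3$ and $x_4$ move, so $\zeta(x_1/x_2)=1$ along the token trajectories. The
tokens stay in $\Ball_{R_0}$, because $Y$ vanishes outside $[-4Z,4Z]^{d-2}$. The first
marginal is constant, so Assumption~\ref{ass:spread} gives $\Var\mu_t^j\ge\kappa^4$.
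Hence $w(x_2,\mu^j_t)\ge c_1\kappa^4/2$. This proves \eqref{eq:timechange}, and
\eqref{eq:output} completes the proof.
\end{proof}

\subsection{A head that amplifies keys and values}

The two remaining constructions share one form. Let $r\ge\max(2,1/T)$ and
$R:=e^{rT}$. Let $\theta^\circ$ be the head
\[
K=e_1e_1^\top,\qquad Q=\sqrt d\,b_\circ\,e_1e_1^\top,\qquad
V=\frac{r^2}{r-1}\,e_1e_1^\top,\qquad b_\circ:=\frac{2\log(1/\kappa)}{\kappa^2}.
\]
It satisfies $|\theta^\circ|\le r+C$. We consider
\begin{equation}\label{eq:mix}
\rho=\Big(1-\frac1r\Big)\delta_{\theta^\circ}+\frac1r\,\rho',
\end{equation}
where $\rho'$ is admissible and the first row of $V$ vanishes $\rho'$-almost surely.
Let $\nu^j_t$ be the law of $x_1/R$ under $\mu_t^j$.

\begin{lemma}[Growth at the maximal rate]\label{lem:engine}
The measures $\nu_t^j$ are supported in $[-1,1]$ and do not depend on $\rho'$. There
are a profile on $\R$ and a constant $c_2>0$, both depending only on $\kappa$, such
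that for all $x_2\in[\kappa,1]$,
\begin{equation}\label{eq:wint}
\int_0^Tw(x_2,\nu_t^j)\,dt\ge\frac{c_2}r,\qquad
\int_0^T|w(x_2,\nu^j_t)|\,dt\le\frac Cr .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_t(\xi):=\log\int e^{\xi x_1}d\mu^j_t$. The first coordinates solve the
closed system $\dot x_1=r\Lambda_t'(b_\circ x_1)$, which does not involve $\rho'$. As
in Lemma~\ref{lem:stab}, its solution is unique and $|x_1(t)|\le e^{rt}$.

Let $X(t)$ solve this scalar equation with $X(0)=\kappa$. Its flow preserves order, so
$\mu^j_t(x_1\ge X(t))\ge\kappa$. The function $\Lambda_t$ is convex and vanishes at
$0$. Hence, for $\xi>0$,
\[
\Lambda_t'(\xi)\ge\frac{\Lambda_t(\xi)}\xi\ge X(t)-\frac{\log(1/\kappa)}\xi .
\]
As long as $X>0$, this gives $\dot X\ge r(X-\kappa^2/(2X))$, that is,
$\frac d{dt}(X^2-\frac{\kappa^2}2)\ge2r(X^2-\frac{\kappa^2}2)$. Therefore
$X(t)\ge\kappa e^{rt}/\sqrt2$ for all $t$. The same argument applies on the negative
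side.

Put $\varrho_t:=e^{-r(T-t)}$. We have shown that $\nu_t^j$ is supported in
$[-\varrho_t,\varrho_t]$ and has variance at least $\kappa^4\varrho_t^2$. Take the
profile of Lemma~\ref{lem:speed} with $d_1=R_0=1$ and $\eps=c_1\kappa^4/4$. Since
$rT\ge1$,
\[
\int_0^Tw\,dt\ge c_1\kappa^4\int_0^T\Big(\varrho_t^2-\frac{\varrho_t}4\Big)dt
\ge\frac{c_1\kappa^4}r\Big(\frac{1-e^{-2}}2-\frac14\Big)=:\frac{c_2}r .
\]
The second bound follows from $|w|\le\|\phi\|_{L^1}\varrho_t$.
\end{proof}

We now define $\rho'$. Let $Y$ be a field from Proposition~\ref{prop:flow} with
$m\ge d$. Apply Lemma~\ref{lem:slice} to the components of $Y_k$, with the profile just
chosen and $d_2=d-2$. This gives functions $\mathbf c_k$ on $\R^{d-1}$, with values in
the span of $e_3,e_4$, such that $|\mathbf c_k|\le C\pi$. Put
$\bar\Gamma:=\sum_{k=-1}^J\Gamma_k$ and $\gamma:=s_0r/c_2$. Draw $k$ with probability
$\Gamma_k/\bar\Gamma$ and, independently, a row vector $b\in\R^{d-1}$ with density
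$\pi$. Let $\rho'$ be the law of
\begin{equation}\label{eq:heads}
K=r\,e_1e_1^\top,\qquad Q=\frac{\sqrt d}{rR}\,e_1\,(0,b)\,D_k,\qquad
V=\frac{r\gamma\bar\Gamma}R\,\frac{\mathbf c_k(b)}{\pi(b)}\,e_1^\top .
\end{equation}
These heads satisfy
\begin{equation}\label{eq:size}
|K|=r,\qquad |Q|\le C\,\frac{2^J|b|}{rR},\qquad |V|\le C\,\frac{r^2\bar\Gamma}R .
\end{equation}
For each of them and for $x_2>0$,
\[
e_1\cdot G_{\mu^j_t}(Bx)=R\,G_{\nu^j_t}\Big(x_2\,b\binom1{D_ku(x)}\Big).
\]
By \eqref{eq:slice}, their contribution to the velocity field of \eqref{eq:mix} is
\begin{equation}\label{eq:contribution}
\gamma\sum_{k=-1}^J\Gamma_k\int\mathbf c_k(b)\,
G_{\nu^j_t}\Big(x_2\,b\binom1{D_ku}\Big)\,db=\gamma\,w(x_2,\nu^j_t)\,Y(u).
\end{equation}
Neither these heads nor $\theta^\circ$ move $x_2$, and $\theta^\circ$ does not move
$u$. Thus \eqref{eq:contribution} and \eqref{eq:wint} give \eqref{eq:timechange}.

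\subsection{Moments of order at least three}

\begin{theorem}[Iterated-logarithm upper bound]\label{thm:mid}
Let $3\le q<\infty$. There is $\rho$ with $f_\rho(\mu^j)=y_j$ for all $j$ and
\[
\|\rho\|_q\le\frac{\log\log n-\log\log\log n}{2T}+C .
\]
\end{theorem}

\begin{proof}
Fix an integer $m>d+q$, so that $\pi$ has a finite $q$th moment. Define $r$ by
\begin{equation}\label{eq:r}
r\,e^{2rT}=4m\log(1/\delta)=4ma\log n .
\end{equation}
Choose $J$ with $2^J\le r^2R<2^{J+1}$. Put $\Gamma_k=8\cdot2^{-k/2}$ for $0\le k<J$,
and $\Gamma_J=R/r$. The sum in \eqref{eq:gamma} is less than $\frac12$, and
$2^J\Gamma_J\ge rR^2/2=2m\log(1/\delta)$. So Proposition~\ref{prop:flow} applies.

Define $\rho$ by \eqref{eq:mix} and \eqref{eq:heads}. Since $\bar\Gamma\le CR/r$, the
bounds \eqref{eq:size} give $|\theta|\le Cr(1+|b|)$ under $\rho'$. Hence
\[
\|\rho\|_q^q\le(r+C)^q+Cr^{q-1}\le(r+C')^q .
\]
In particular $\rho$ is admissible. By \eqref{eq:output}, it fits $y$ for a suitable
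$\eta$. Finally, \eqref{eq:r} gives $2Tr=\log\log n-\log\log\log n+O(1)$.
\end{proof}

\subsection{Compact parameter domain}

\begin{theorem}[Logarithmic upper bound]\label{thm:compact}
Let $0<\eps\le1$ and $n\ge n_0(\eps,d,T,\kappa,a)$. There is $\rho$ with
$f_\rho(\mu^j)=y_j$ for all $j$ and
$\|\rho\|_\infty\le(1+\eps)\,a\,T^{-1}\log n+C$.
\end{theorem}

\begin{proof}
Take $m=d$, $J=0$ and $\Gamma_0=2d\log(1/\delta)$. Take $R=\delta^{-1-\eps}$, so that
$r=(1+\eps)aT^{-1}\log n$ and $\bar\Gamma\le Cr$. Define $\rho$ by \eqref{eq:mix} and
\eqref{eq:heads}, but replace every head with $|b|>R$ by $\theta=0$. By
\eqref{eq:size}, $\|\rho\|_\infty\le r+C$.

By Lemma~\ref{lem:engine}, the truncation does not change $\nu_t^j$. Its only effect
is to restrict the integral in \eqref{eq:contribution} to $|b|\le R$. Let $m'\ge d$.
We use $|G_{\nu^j_t}|\le1$, Proposition~\ref{prop:flow}(i), and \eqref{eq:decay} with
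exponent $m'$. They show that the equation for $u$ in \eqref{eq:timechange} is
perturbed by at most
\[
C_{m'}\,\gamma\bar\Gamma\,\delta^{-m'}R^{\,d-1-m'}
\le C'_{m'}\,r^2R^{\,d-1}\delta^{\eps m'} .
\]
The field $Y$ has Lipschitz constant at most $C\log(1/\delta)$, and
$\gamma\int_0^T|w|\,dt\le C$ by \eqref{eq:wint}. Gr\"onwall's inequality therefore
gives
\[
|f_\rho(\mu^j)-F_j(\eta_j)|\le C''_{m'}\,\delta^{-C_1}\,r^2R^{\,d-1}\delta^{\eps m'},
\]
where $C_1$ does not depend on $m'$. Fix $m'$ with $\eps m'>C_1+2d$. For large $n$ the
right side is at most $1$, for all $j$ and $\eta$.

The field $v_\rho$ depends affinely on $\eta$. By Lemma~\ref{lem:stab}, the map
$\eta\mapsto(f_\rho(\mu^j)-y_j)_{j\le n}$ is continuous on $[-1,1]^n$. Its $j$th
component is nonnegative on the face $\eta_j=1$ and nonpositive on the face
$\eta_j=-1$. The Poincar\'e--Miranda theorem \cite{Ku} states that every such map has
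a zero.
\end{proof}

\section{The Three Growth Laws}\label{sec:main}

\begin{theorem}[Price of memorization]\label{thm:main}
Under Assumptions~\ref{ass:ball}--\ref{ass:sep}, the laws
\eqref{eq:law1}--\eqref{eq:law3} hold, with error terms bounded in terms of $n$ and
$d,T,q,\kappa,a$ only. The lower bounds in \eqref{eq:law2} and \eqref{eq:law3} require
only Assumption~\ref{ass:ball}. Each of them is satisfied by $M_q(y)$ for all but at
most $2^{n/2}$ of the $2^n$ vectors $y\in\{\pm1\}^n$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:sub}, \ref{thm:mid} and~\ref{thm:compact}.

For the lower bound in \eqref{eq:law2}, let $M=(\log\log n-\log\log\log n)/(2T)-A$
with a constant $A>0$. Then $Me^{2TM}\le e^{-2TA}\log n/(2T)$. If $A=A(d,T)$ is large
enough, Proposition~\ref{prop:count} gives $\log|\mathcal Y_3(M)|\le\sqrt n$. For large
$n$ we thus have $|\mathcal Y_3(M)|\le2^{n/2}$. Since $\|\rho\|_q\ge\|\rho\|_3$, every
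other sign vector satisfies $M_q(y)\ge M$.

For the lower bound in \eqref{eq:law3}, let $M=(1-\eps)\log n/((8d+2)T)$ with
$0<\eps<1$. Proposition~\ref{prop:count} gives
$\log|\mathcal Y_\infty(M)|\le C(\log n)^{6d+1}n^{1-\eps}=o(n)$, and we conclude in the
same way.
\end{proof}

The laws can also be read as statements about capacity. Let $\capa_q(M)$ be the
supremum of those $n$ for which some prompts $\mu^1,\dots,\mu^n\in\Prob(\Ball_1)$ are
shattered with margin one, meaning that $\mathcal Y_q(M)=\{\pm1\}^n$.

\begin{corollary}[Capacity of a ball of weights]
Let $d\ge5$. As $M\to\infty$, we have $\capa_q(M)=\infty$ eventually for $1\le q<3$,
\[
c\,Me^{2TM}\le\log\capa_q(M)\le C\,Me^{2TM}\qquad\text{for }3\le q<\infty,
\]
and
\[
(d-4-o(1))\,TM\le\log\capa_\infty(M)\le(8d+2+o(1))\,TM .
\]
\end{corollary}

\begin{proof}
The upper bounds are Proposition~\ref{prop:count}. For the lower bounds, choose $n$
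points $\xi^j\in\R^{d-4}$ of norm at most $\frac12$, at mutual distance at least
$cn^{-1/(d-4)}$. Let $\mu^j$ be uniform on the two tokens
$(\pm\frac12,\frac12,0,0,\xi^j)$. For large $n$, these prompts satisfy the assumptions
with $\kappa=\frac12$ and any fixed $a>1/(d-4)$. Now solve the upper bounds of
Theorem~\ref{thm:main} for $n$.
\end{proof}

\begin{corollary}[Weight decay and entropy do not prevent memorization]\label{cor:free}
Let Assumptions~\ref{ass:ball}--\ref{ass:sep} hold, and let $y\in[-1,1]^n$ and
$0<\beta\le\lambda$. On admissible measures with finite second moment, consider the
regularized objective of \cite{LH} for the empirical square loss,
\[
\mathcal F(\rho)=\mathcal L(\rho)+\frac\lambda2\|\rho\|_2^2+\beta\Ent(\rho),\qquad
\mathcal L(\rho)=\frac1{2n}\sum_{j=1}^n\big(f_\rho(\mu^j)-y_j\big)^2,
\]
where $\Ent(\rho)=\int\rho\log\rho$. Every $\rho$ with
$\mathcal F(\rho)\le\inf\mathcal F+\lambda$ satisfies $\mathcal L(\rho)\le C\lambda$,
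with $C$ independent of $n$, $y$, $\lambda$ and $\beta$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sub} with $q=2$ gives $\inf\mathcal F\le C\lambda$. The two
regularizing terms together are minimized by the centered Gaussian with covariance
$\beta/\lambda$ times the identity. Their sum is therefore at least
$-\frac32d^2\beta\log(2\pi\beta/\lambda)\ge-C\lambda$.
\end{proof}

Thus, for a small fixed $\lambda$, near-minimizers fit even pure noise to a small
error, however large the sample is.

\section{Discussion, Open Problems and Conclusion}

\paragraph{Scope of the results.}
The model has no layer normalization, and the head $\theta^\circ$ depends on this. The
labels are scalar. The upper bounds identify a prompt by a fraction of its tokens that
no other prompt shares, so they do not cover prompts drawn from a small common
vocabulary. The lower bounds do cover that case.

\paragraph{The constant for a compact domain.}
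For random prompts, \eqref{eq:law3} determines $M_\infty$ up to a factor that is
bounded uniformly in $d$. We do not know whether $TM_\infty/\log n$ converges. The
count in Lemma~\ref{lem:cover} uses that one field acts at all depths. It would be
interesting to know whether depth-dependent weights in a compact domain recover the
second exponential.

\paragraph{Training.}
Our distributions are constructed by hand. Corollary~\ref{cor:free} concerns global
near-minimizers, and it does not say whether Langevin training reaches them. The time
that training needs to memorize $n$ random labels remains open.

\paragraph{Conclusion.}
The second moment, the higher moments and the radius of the support of $\rho$ impose
very different limits on a mean-field transformer. A large enough bound on the first
leaves the capacity infinite, even when the entropy is bounded too. A bound $M$ on the
$L^q$ norm with $3\le q<\infty$ gives capacity $\exp(\Theta(Me^{2TM}))$. A bound $M$ on
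the radius gives capacity $\exp(\Theta(dTM))$.

\end{document}
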